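# The Learning Power of Latent Concept Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation of in-context learning is that a frozen language model uses its prompt to identify a latent concept of the pretraining distribution. Wies, Levine and Shashua proved that this succeeds for well-separated tasks in the pretraining mixture, despite the unnatural format of few-shot prompts, and left new tasks open. We study what the mechanism can learn in their framework. We consider binary labels and delimiter-free inputs of $T$ tokens. Concepts generate independent paragraphs and give every token at least a fixed probability, and the model approximates every conditional of the mixture.

We construct one mixture whose frozen predictor competes with every computable learning algorithm on every task. It loses a factor of 4 in excess error and needs polynomially more examples, with no dependence on $T$. For each class of VC dimension $d$, another mixture attains the optimal rate $O(\sqrt{d/k})$ from $k$ demonstrations.

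Both constructions draw evidence from the unnatural format, and we prove that this is unavoidable. If the concepts agree on the probability of the delimiter, then some class of VC dimension at most 2 requires a number of demonstrations that grows with $T$, and some family learnable from one example requires $\Omega(T^{1/4})$. If they agree on the whole input distribution, and the pretraining error is a fixed small constant, the mechanism is equivalent to pure differentially private learning.

## 1 Introduction

A pretrained language model can perform a task after reading a few demonstrations, with no change to its weights (Brown et al., 2020). One influential explanation treats pretraining text as a mixture of latent concepts. The demonstrations move the posterior towards a suitable concept, and that concept supplies the answer (Xie et al., 2022).

Wies, Levine and Shashua (2023), henceforth WLS, gave this explanation a PAC formulation and a finite sample guarantee. Their downstream task is a component of the mixture. It must be far enough from the other components to outweigh the distribution drift caused by joining independent examples with delimiters. They concluded that, in their setting, the mechanism mainly identifies tasks, and asked whether the theory extends to new tasks, which large models can learn in practice (Wei et al., 2023).

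This raises two questions. Is identifying a concept weaker than running a learning algorithm? And is the unnatural format only an obstacle?

We first show that identification can compete with any learning algorithm. We construct a mixture that satisfies the independence and token-probability assumptions of WLS, with constants depending only on the alphabet. Its frozen predictor learns every task that a computable algorithm learns, with a polynomial overhead that does not depend on the input length $T$. The task need not belong to the mixture, be separated from other tasks, or have a label margin. No concept in the mixture reads the demonstrations, so all adaptation comes from reweighting fixed concepts.

We then show that this depends on the format. A prompt contains long stretches of text with no delimiter, and concepts that expected one lose weight. If the concepts agree about delimiters, as they effectively do when the pretraining documents are themselves few-shot prompts, no mixture satisfying the same assumptions has such a guarantee. Thus the mismatch between prompts and pretraining text is a source of learning power. Finally, when only the labels and the tokens after them carry evidence, we characterize the learnable families through differential privacy.

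These results concern the dependence on input length. If an extra factor of $T$ demonstrations is allowed, a standard counting argument already gives a positive result (Section 3.3). Our mixtures are constructed, and we do not claim that they describe natural text. Like WLS, we assume that pretraining is accurate on all prompts.

## 2 A PAC Framework for Latent Concept Inference

The alphabet $\Sigma$ consists of a delimiter $\mathtt{\backslash n}$ and a finite set $\Gamma$ of ordinary tokens, which includes the labels $+1$ and $-1$. The input space is $X=\Gamma^T$. A *task* is any distribution $P$ on $X\times\{\pm1\}$. We write $y^*(x)$ for a Bayes optimal label, $L^*$ for the Bayes error, and
$$\operatorname{gap}(x)=|P(+1\mid x)-P(-1\mid x)|.$$The excess error of a classifier $h$ is $\mathbb E[\operatorname{gap}(x)\mathbf 1\{h(x)\ne y^*(x)\}]$.

A prompt is formed from $k\ge1$ independent examples of the task:
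$$p=x_1\,y_1\,\mathtt{\backslash n}\cdots x_k\,y_k\,\mathtt{\backslash n}.$$
Given an independent query $x$, the frozen model outputs the label that it finds more likely after $px$. We adopt the WLS assumption on the outcome of pretraining.

**Assumption 1.** Every next-token probability of the frozen model is within $\Delta/2$ of the corresponding conditional of the pretraining distribution $\mathcal D$.

Define the *vote* $v(p,x)=\mathcal D(+1\mid px)-\mathcal D(-1\mid px)$. Under Assumption 1, the output $\hat y$ satisfies $\hat y\,v(p,x)\ge-\Delta$. We call such a label *admissible*.

**Definition 1.** The in-context excess error is
$$\operatorname{Exc}_\Delta(\mathcal D,P,k)=\mathbb E_{p,x}\big[\operatorname{gap}(x)\,\mathbf 1\{-y^*(x)\text{ is admissible}\}\big].$$

This is the expected excess error when the pretraining error always resolves close votes unfavorably. By Markov's inequality, $\operatorname{Exc}_\Delta\le\epsilon\delta$ implies the $(\epsilon,\delta)$ guarantee in the WLS definition of in-context learnability.

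For comparison, a *learning algorithm* $A$ is any map from labeled samples to classifiers. We write $\operatorname{Exc}(A,P,n)$ for its expected excess error on $n$ examples.

## 3 Guarantees and Limits of In-Context Learning

Subsection 3.1 describes the pretraining distributions. Subsection 3.2 shows that they can compete with arbitrary algorithms, and Subsection 3.3 shows which evidence this requires.

### 3.1 The analyzed pretraining distributions

**Assumption 2.** $\mathcal D$ is a countable mixture of concepts $\phi$ with prior $\pi$. The probability $P_\phi(\sigma\mid s)$ of the next token depends only on the text $s$ since the last delimiter.

**Assumption 3.** There is a *floor* $c>0$ such that $P_\phi(\sigma\mid s)\ge c$ for all $\phi,\sigma,s$.

All mixtures below satisfy both assumptions. Assumption 2 is the exact case, $c_1=1$, of the independence assumption of WLS. This strengthens our upper bounds and restricts our lower bounds. Some restriction is needed: with only approximate independence, a single concept could read $k$ demonstrations and tilt the next label towards the output of any algorithm, with no inference at all.

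We distinguish two subclasses.

**Definition 2.** A mixture is *format-neutral* if $P_\phi(\mathtt{\backslash n}\mid s)$ does not depend on $\phi$ when $|s|<T$. It is *input-blind* if the whole distribution $P_\phi(\cdot\mid s)$ does not depend on $\phi$ when $|s|<T$.

Our upper bounds use concepts that favor a set of inputs. For nonempty $S\subseteq X$, let $[S]$ be the set of nonempty prefixes of its members. Let $d(x,S)$ count the nonempty prefixes of $x$ outside $[S]$. Put $\lambda=1/(16|\Gamma|)$.

A *memory concept* $(S,h,\beta)$ consists of such a set, a classifier $h$, and a rate $\beta\in(0,1/2]$. It generates a paragraph as follows.

1. After $s$ with $|s|<T$, a token $\sigma\in\Gamma$ has probability $1/(2|\Gamma|)$ if $s\sigma\in[S]$, and $\lambda^2/(2|\Gamma|)$ otherwise. The delimiter takes the remaining probability.
2. After an input $x$, the label $h(x)$ has probability $1/2$ and $-h(x)$ has probability $1/4$. The other tokens share the rest equally.
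3. After $xy$ with $y\in\{\pm1\}$, the delimiter has probability $e^{-\beta}/4$ if $y=h(x)$, and $e^{-2\beta}/2$ otherwise. The ordinary tokens share the rest equally.
4. In all other cases the next token is uniform.

These concepts have floor $c_0=(8|\Sigma|)^{-3}$. Their likelihoods are
$$P_\phi(x)=(2|\Gamma|)^{-T}\lambda^{2d(x,S)},\qquad P_\phi(y\,\mathtt{\backslash n}\mid x)=\tfrac18\,e^{-\beta(1+\mathbf 1\{h(x)\ne y\})}.\tag{1}$$

### 3.2 Guarantees on learning new tasks

Put $N=k+1$, and let $(x_N,y_N)$ be the query with its hidden label. Let $\omega$ be the posterior that uses only the likelihoods of $x_1,\dots,x_N$.

Our first lemma says that, under a suitable prior, $\omega$ holds exact copies of these inputs and few other strings. Neither property deteriorates with $T$.

**Lemma 1.** Let $\pi(S)\propto\lambda^{|[S]|}$. For all inputs $x_1,\dots,x_N$ and every $I\subseteq\{1,\dots,N\}$:

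(a) The event $E_I=\{x_i\in S\text{ for all }i\in I\}$ satisfies $\omega(E_I)\ge2^{-|I|}$ and $\mathbb E_\omega[\,|S|\mid E_I]\le4N$.

(b) $\omega(x_i\notin S\text{ for all }i\in I)\le\lambda^{|I|}$.

*Proof outline.* Adding a missing input to $S$ costs a factor $\lambda$ in the prior for each new prefix and gains $\lambda^{-2}$ in likelihood. A prefix that does not occur among the inputs pays the cost and gains nothing. Appendix A gives the full proof. ∎

Next we turn weight under $\omega$ into prediction accuracy. Let $\rho$ be the posterior given $px_N$. Let $\rho'$ be the posterior given all $N$ complete demonstrations, and let $\hat e(h)$ be the error rate of $h$ on them.

**Lemma 2.** Consider a mixture of memory concepts in which $\beta$ is independent of $(S,h)$. Let $G$ be a set of classifiers, possibly depending on the sample, that always satisfies $\omega(h\in G)\ge e^{-\Lambda}$. Put $\hat e(G)=\mathbb E_\omega[\hat e(h)\mid h\in G]$. For $\Delta\le1/8$,
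$$\operatorname{Exc}_\Delta(\mathcal D,P,k)\le4\Big(\mathbb E\,\hat e(G)-L^*+\mathbb E\,\mathbb E_{\rho'}\Big[\frac{\Lambda}{\beta N}+4\beta\Big]\Big).$$

*Proof.* The vote equals $\frac14\mathbb E_\rho h(x_N)$. If $-y^*(x_N)$ is admissible, then $\rho(h(x_N)\neq y^*(x_N))\ge1/4$. Since $\rho$ does not depend on $y_N$,
$$\tfrac14\operatorname{Exc}_\Delta\le\mathbb E\big[\operatorname{gap}(x_N)\,\rho(h(x_N)\ne y^*(x_N))\big]=\mathbb E\,\rho(h(x_N)\ne y_N)-L^*.\tag{2}$$

By (1), $\rho'$ is obtained by multiplying $\rho$ by a factor in $[e^{-2\beta},1]$ and normalizing. Hence
$$\rho(\phi)\le e^{2\beta}\rho'(\phi)\le(1+4\beta)\rho'(\phi).\tag{3}$$
The posterior $\rho'$ is symmetric in the $N$ examples, so
$$\mathbb E\,\rho(h(x_N)\ne y_N)\le\mathbb E\,\mathbb E_{\rho'}[\hat e(h)+4\beta].$$

Given $\beta$, the posterior $\rho'$ has density $e^{-\beta N\hat e(h)}/Z$ with respect to $\omega$. Its relative entropy to $\omega$ is nonnegative, so $\beta N\,\mathbb E_{\rho'}[\hat e(h)\mid\beta]\le-\ln Z$. Jensen's inequality gives $Z\ge e^{-\Lambda-\beta N\hat e(G)}$. Therefore
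$$\mathbb E_{\rho'}[\hat e(h)\mid\beta]\le\hat e(G)+\frac{\Lambda}{\beta N}.\tag{4}$$
Combining these inequalities proves the lemma. ∎

We can now prove the main guarantee. The prior runs a learning algorithm on a few remembered inputs with guessed labels, and the demonstrations select a good guess. The delimiters after the labels also let the posterior infer the prompt length, so one mixture serves every $k$.

**Theorem 1.** Let $A_1,A_2,\dots$ be any sequence of learning algorithms, for example all computable ones. There is a mixture $\mathcal D$ with floor $c_0$ such that, for every task $P$, every $i$, all $1\le n\le k$ and all $\Delta\le1/8$,
$$\operatorname{Exc}_\Delta(\mathcal D,P,k)\le4\operatorname{Exc}(A_i,P,n)+28\,\frac{n\ln(32(k+1))+\ln(i(i+1))}{\sqrt{k+1}}.$$

*Proof.* Draw $S$ as in Lemma 1. Draw an index $i$ with probability $1/(i(i+1))$ and a size $n\ge1$ with probability $2^{-n}$. Draw $n$ independent uniform elements of $S\times\{\pm1\}$, and let $h$ be the output of $A_i$ on them. Independently draw an integer $j\ge2$ with probability proportional to $e^{-2j}$, and set $\beta=1/j$.

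Now fix $i$ and $n$ as in the statement, and let $h_0$ be the output of $A_i$ on the first $n$ demonstrations. Lemma 1(a) and Jensen's inequality give
$$\omega(h=h_0)\ge\frac{2^{-n}\cdot2^{-n}\cdot(8N)^{-n}}{i(i+1)}=e^{-\Lambda},\qquad\Lambda=n\ln(32N)+\ln(i(i+1))\ge4.$$
The other $N-n$ examples are independent of $h_0$, so
$$\mathbb E\,\hat e(h_0)-L^*\le\operatorname{Exc}(A_i,P,n)+n/N.$$

It remains to control $\beta$. By (1), $\rho'(j)\propto e^{-2j}Z_j$, where $e^{-2N/j}\le Z_j\le e^{-N/j}$. The term $j=\lceil\sqrt N\rceil$ shows that the normalizing sum is at least $e^{-4\sqrt N-2}$. Thus
$$\mathbb E_{\rho'}e^{j+N/j}\le e^{4\sqrt N+2}\sum_{j\ge2}e^{-j}\le e^{6\sqrt N}.$$
By Jensen's inequality, $\mathbb E_{\rho'}[j+N/j]\le6\sqrt N$. It follows that $\mathbb E_{\rho'}[\Lambda/(\beta N)+4\beta]\le6\Lambda/\sqrt N$. Apply Lemma 2 with $G=\{h_0\}$, and use $n/N\le\Lambda/\sqrt N$. ∎

In particular, under Assumption 1, a family that some algorithm learns from polynomially many examples is efficiently in-context learnable from some mixture, with no added dependence on $T$. For VC classes the polynomial overhead can also be removed.

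**Theorem 2.** For every class $\mathcal C$ of classifiers on $X$ with VC dimension $d\ge1$, there is a mixture $\mathcal D$ with floor $c_0$ such that, for every task $P$, every $k$ and all $\Delta\le1/8$,
$$\operatorname{Exc}_\Delta(\mathcal D,P,k)\le11\min_{h\in\mathcal C}\big(P(h(x)\ne y)-L^*\big)+O\big(\sqrt{d/k}\big).$$
The hidden constant is absolute.

*Proof outline.* The prior chooses uniformly among the behaviors of $\mathcal C$ on $S$. By Lemma 1(b), classifiers that agree on $S$ typically agree on almost all the demonstrations. The posterior is therefore an approximate empirical risk minimizer. Appendix B gives the full proof. ∎

For tasks whose Bayes classifier lies in $\mathcal C$, the rate $\sqrt{d/k}$ is optimal for any learning algorithm when $k\ge d$ (Anthony and Bartlett, 1999, Chapter 5).

### 3.3 Limits when the format carries no evidence

The mixtures above are not format-neutral. We now show that no format-neutral mixture can replace them. The obstruction persists even when the pretraining error is smaller than any inverse polynomial in $T$.

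**Theorem 3.** Fix $\Sigma$ and a floor $c$, and let $T$ be sufficiently large. Each of the following families of noiseless tasks exists.

(a) A family that some algorithm learns with zero error from one example, with $k_0=(cT)^{1/4}/10$.

(b) A family labeled by a class of VC dimension at most 2, with $k_0=\sqrt{\ln T/\ln\ln T}\,/15$.

In both cases, for every format-neutral mixture $\mathcal D$ with floor $c$, every $k\le k_0$ and every $\Delta\ge\exp(-T^{1/3})$, some task $P$ in the family has
$$\operatorname{Exc}_\Delta(\mathcal D,P,k)\ge0.4.$$

*Proof outline.* Format-neutral concepts regard every input as having high entropy. We draw inputs from the mixture itself and draw labels at random. We then condition on pseudorandom constraints between pairs of inputs. The constraints let an algorithm decode the labels from a few examples, but they do not correlate with any mixture of products of high-entropy distributions. The vote is a ratio of such mixtures, and a contraction inequality shows that it does not correlate with the constraints either. Appendix C gives the full proof. ∎

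The theorem uses the fact that inputs may contain every ordinary token. A token that never occurs in inputs could take over the role of the delimiter.

We turn to input-blind mixtures. Following Beimel, Nissim and Stemmer (2013), define the representation dimension of a family $\mathcal H$ of tasks by
$$\operatorname{Rep}(\epsilon)=\min_\nu\ \sup_{P\in\mathcal H}\ \ln\frac1{\nu(h\text{ has excess error at most }\epsilon\text{ on }P)},$$
where $\nu$ ranges over distributions on classifiers.

**Theorem 4.** Let $\mathcal H$ be any family of tasks and let $0<\epsilon\le1/2$.

(a) Some input-blind mixture with floor $c_0$ has $\operatorname{Exc}_\Delta\le24\epsilon$ on all of $\mathcal H$ whenever $\Delta\le1/8$ and $k\ge\operatorname{Rep}(\epsilon)/\epsilon^2$.

(b) If an input-blind mixture with floor $c$ has $\operatorname{Exc}_\Delta\le\epsilon$ on all of $\mathcal H$ with $k$ demonstrations, where $\Delta>0$, then
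$$\operatorname{Rep}(4\epsilon)\le2k\,\big\lceil2\Delta^{-2}\ln(1/\epsilon)\big\rceil\ln(1/c)+\ln2.$$

*Proof.* For (a), take $S=X$ and $\beta=\epsilon$, and draw $h$ from an optimal $\nu$. Apply Lemma 2 with $G$ the set of classifiers of excess error at most $\epsilon$. The expression in parentheses is at most $\epsilon+\epsilon+4\epsilon$.

For (b), only two tokens of each demonstration carry evidence. Hence the posterior $\rho$ does not depend on the query, and $\rho\le c^{-2k}\pi$. Draw $J=\lceil2\Delta^{-2}\ln(1/\epsilon)\rceil$ independent concepts from $\rho$, and classify by the sign of their average vote. By Hoeffding's inequality, each prediction is admissible except with probability $e^{-J\Delta^2/2}\le\epsilon$.

The resulting classifier has expected excess error at most $2\epsilon$. Its excess error is therefore at most $4\epsilon$ with probability at least $1/2$. If the concepts are drawn from $\pi$ instead, this probability is at least $c^{2kJ}/2$. That distribution on classifiers does not depend on the task. ∎

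The same quantity governs pure differential privacy. A randomized learner is *1-private* if changing one example changes each output probability by a factor of at most $e$. If it reaches expected excess error $\epsilon$ from $n$ examples, its output distribution on any fixed sample shows that $\operatorname{Rep}(2\epsilon)\le n+\ln2$. Conversely, drawing $h$ from the posterior in part (a) is a 1-private learner with expected excess error at most $6\epsilon$.

So for fixed $c\le c_0$ and $0<\Delta\le1/8$, input-blind inference and pure private learning have the same sample complexity, up to constant factors in $\epsilon$ and factors polynomial in $1/\epsilon$. For example, thresholds on $X$ have VC dimension 1 but $\operatorname{Rep}(1/4)=\Omega(T)$ (Feldman and Xiao, 2015). At small constant error they need $\Omega(T)$ demonstrations from an input-blind mixture, and $O(1)$ from the mixture of Theorem 2.

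Finally, suppose an algorithm reaches expected excess error $\epsilon$ on $\mathcal H$ from $n$ examples. It has at most $(2|X|)^n$ outputs, so $\operatorname{Rep}(\epsilon)\le n\ln(2|X|)$. This is the counting argument mentioned in the introduction: $O(nT/\epsilon^2)$ demonstrations always suffice for excess error $24\epsilon$.

## 4 Related Work

The closest work is WLS, which builds on the asymptotic analysis of Xie et al. (2022). Both require the downstream task to be a sufficiently distinguishable component of the mixture. Later analyses reach beyond the pretraining tasks by assuming structure: compositional grammars (Hahn and Goyal, 2023), linear regression with Gaussian mixture priors (Lin and Lee, 2024), or a decomposition into supported subtasks (Tong, Zeng and Zhang, 2026). Cannella et al. (2026) construct universal priors for empirical Bayes estimation. Lattimore, Hutter and Gavane (2011) study Solomonoff's mixture with arbitrary inputs, but its components can read the history and learn from it themselves. Theorem 1 covers arbitrary tasks using components that cannot. We know of no earlier result showing that evidence from the prompt format is necessary.

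Several ideas in the upper bounds are borrowed. Priors that depend symmetrically on the inputs appear in Catoni (2007). Running a learner on all labelings of a few inputs, and then selecting among the results, is used by Alon, Bassily and Moran (2019) and Hopkins et al. (2022). Lemma 2 is a stability argument in the style of Bousquet and Elisseeff (2002). The shrinking rate $\beta$ avoids the inconsistency under misspecification found by Grünwald and Langford (2007). Our contribution here is to obtain the data-dependent prior and the rate from one fixed mixture with a token floor. The role of repeated inputs echoes the experiments on burstiness by Chan et al. (2022).

For Theorem 3, format-neutral concepts are weak random sources in the sense of Santha and Vazirani (1986), and random tables are two-source extractors (Chor and Goldreich, 1988). We extend that property to ratios of mixtures using the inequality of Maurer (2016).

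Theorem 4 is the closest to known results. It combines the characterization of Beimel et al. (2013) with the privacy of posterior sampling (McSherry and Talwar, 2007; Wang, Fienberg and Smola, 2015). Related limits of fixed priors appear in Livni and Moran (2020) and Moran, Schefler and Shafer (2023).

## 5 Conclusion

Within the framework studied here, the power of concept identification depends on which tokens count as evidence. Without evidence from the inputs, it is that of pure private learning. With evidence from the inputs but not from their format, it still falls short of PAC learning. With both, it competes with every learning algorithm and attains optimal VC rates.

Several questions remain open. We do not characterize the families that format-neutral mixtures can learn. For families learnable from one example, their worst-case cost lies between $T^{1/4}$ and $T$. It would also be valuable to know whether trained models use format evidence in this way, and whether such mixtures can be learned without Assumption 1.

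## Appendix A: Proof of Lemma 1

By (1),
$$\omega(S)\propto\lambda^{|[S]|+2\sum_id(x_i,S)}.$$
Let $S'=S\cup\{x_i:i\in I\}$ and $r=\sum_{i\in I}d(x_i,S)$. Passing from $S$ to $S'$ adds at most $r$ prefixes and lowers $\sum_id(x_i,S)$ by at least $r$. Hence $\omega(S')\ge\lambda^{-r}\omega(S)$.

The map $S\mapsto S'$ is at most $2^{|I|}$-to-one and takes values in $E_I$. This gives $\omega(E_I)\ge2^{-|I|}$. On the event in (b), the map is injective and $r\ge|I|$, which proves (b).

To bound $|S|$, let $S_0=\{x_1,\dots,x_N\}$. For $U\subseteq X\setminus S_0$, put $t(U)=|[U]\setminus[S_0]|$, so that $t(U)\ge|U|$. Every prefix in $[S_0]\setminus[S]$ is counted at least once in $\sum_id(x_i,S)$. Therefore
$$\omega(S)/\omega(S_0)\le\lambda^{t(S\setminus S_0)}.$$
The set $S_0$ belongs to $E_I$, and $S\cap S_0$ has at most $2^N$ possible values. Thus
$$\mathbb E_\omega[2^{|S|}\mid E_I]\le4^N\sum_U(2\lambda)^{t(U)}.$$

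List a set $U$ of size $m$ in any of its $m!$ orders, and add its elements to $S_0$ one at a time. Each element adds some number $q\ge1$ of prefixes, and these numbers sum to $t(U)$. An element that adds $q$ prefixes shares its first $T-q$ tokens with an earlier string, so there are at most $(N+m)|\Gamma|^q$ choices for it. Since $\sum_{q\ge1}(2\lambda|\Gamma|)^q=1/7$,
$$\sum_U(2\lambda)^{t(U)}\le\sum_{m\ge0}\frac{(N+m)^m}{7^m\,m!}\le e^N\sum_{m\ge0}(e/7)^m\le2e^N.$$
Jensen's inequality and $N\ge2$ now give $\mathbb E_\omega[\,|S|\mid E_I]\le1+N\log_2(4e)\le4N$. ∎

## Appendix B: Proof of Theorem 2

We may assume $N\ge d$. Draw $S$ as in Lemma 1. Choose uniformly among the labelings of $S$ that $\mathcal C$ realizes, and let $h\in\mathcal C$ be a fixed representative of that labeling. Set $\beta=1/2$.

Fix $h_0\in\mathcal C$ and put $r=d\ln(eN/d)+2$. Let $G$ consist of the members of $\mathcal C$ that disagree with $h_0$ at fewer than $r$ of the $N$ indices.

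By Sauer's lemma, the classifiers in $\mathcal C\setminus G$ have at most $(eN/d)^d$ different sets of disagreeing indices. By Lemma 1(b), $S$ contains an input from each of these sets, except with $\omega$-probability at most $(eN/d)^d\lambda^r\le e^{-2}$. By Lemma 1(a) with $I=\emptyset$, we have $|S|\le8N$ with probability at least $1/2$.

When both events occur, every member of $\mathcal C$ that agrees with $h_0$ on $S$ lies in $G$. That labeling is chosen with probability at least $(8eN/d)^{-d}$. Hence
$$\omega(h\in G)\ge e^{-\Lambda},\qquad\Lambda=d\ln(8eN/d)+2.$$
Equation (4) gives $\mathbb E_{\rho'}\hat e(h)\le\hat e(h_0)+(r+2\Lambda)/N$.

Let $\bar e(h)$ be the expectation of $\hat e(h)$ given the inputs. Then
$$\frac1N\sum_i\operatorname{gap}(x_i)\mathbf 1\{h(x_i)\ne y^*(x_i)\}=\bar e(h)-\bar e(y^*).$$
The first inequalities in (2) and (3), together with the symmetry of $\rho'$, give
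$$\operatorname{Exc}_\Delta\le4e\big(\mathbb E\,\mathbb E_{\rho'}\bar e(h)-L^*\big).$$

A class of VC dimension $d$ has Rademacher average $O(\sqrt{d/N})$ on any $N$ points (Vershynin, 2018, Section 8.3). The labels are independent given the inputs, so symmetrization gives $\mathbb E\sup_{h\in\mathcal C}(\bar e(h)-\hat e(h))=O(\sqrt{d/N})$. Consequently,
$$\operatorname{Exc}_\Delta\le4e\Big(P(h_0(x)\ne y)-L^*+\frac{r+2\Lambda}N+O\big(\sqrt{d/N}\big)\Big).$$
Finally, $(r+2\Lambda)/N=O(\sqrt{d/N})$ and $4e<11$. ∎

## Appendix C: Proof of Theorem 3

Since $\operatorname{Exc}_\Delta$ is nondecreasing in $\Delta$, we set $\Delta=\exp(-T^{1/3})$.

### C.1 The tasks

We use $m$ levels and lengths $\ell_1\le\dots\le\ell_m$. The last $\ell_0=\lceil\log_2m\rceil$ tokens of an input form a code, which determines its *level* $a\in\{1,\dots,m\}$ through a fixed surjection. The preceding $\ell_a$ tokens form its *key*.

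A *list* is a sequence $(x_a,y_a)_{a\le m}$ in which $x_a$ has level $a$. We write $u_a$ for the key of $x_a$. For each pair $a<b$ we will choose a table
$$F_{ab}:\Gamma^{\ell_a}\times\Gamma^{\ell_b}\to\mathcal V_a.$$
A list is *consistent* if $F_{ab}(u_a,u_b)=\tau_{ab}$ for every *active* pair, as specified next. The tasks are the uniform distributions on consistent lists.

**Part (a).** Take $m=\lfloor\sqrt{cT}/4\rfloor$, $\ell_a=\lfloor T/2\rfloor$ and $\mathcal V_a=\{\pm1\}$. Every pair is active, and $\tau_{ab}=y_ay_b$. One labeled example determines every other label through the tables. A query of the same level is that example itself.

**Part (b).** Take $m=\lfloor\ln T/(9\ln\ln T)\rfloor$ and $\ell_a=\lceil\sqrt T\rceil m^{4(a-1)}$. Put $\sigma_a=u_a$ if $y_a=+1$, and $\sigma_a=\bot$ otherwise. A pair is active if both its labels are positive. Let
$$\tau_{ab}=(\sigma_1,\dots,\sigma_{a-1}),\qquad\mathcal V_a=\prod_{i<a}\big(\Gamma^{\ell_i}\cup\{\bot\}\big).$$
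A consistent list defines a classifier on all of $X$: an input of level $a$ is positive exactly when its key is $\sigma_a$. This classifier labels the list correctly.

These classifiers cannot shatter three inputs. Two inputs of the same level either always have the same label or are never both positive. So suppose the levels are $i<a<b$. If the upper two inputs are positive, their keys determine $\sigma_i$ through $F_{ab}$, and hence the label of the lowest input.

In both parts, the labels determine which pairs are active. The target $\tau_{ab}$ depends only on the labels and on $u_1,\dots,u_{a-1}$, and $|\mathcal V_a|$ is nondecreasing.

Put $R=c^{-(\ell_0+2)m}$. For large $T$ we have $\ell_m+\ell_0\le T$, $\ell_1\ge\sqrt T$, $k_0\le\sqrt m/4$, and
$$\max\{|\mathcal V_a|^{m^2+2},\,R,\,1/\Delta\}\le e^{c\ell_a/8}\quad\text{for all }a.\tag{5}$$
In part (a) this uses $(\ln2)/16<1/16$. In part (b) it uses $m^{4m}\le T^{4/9}$ and $\ln|\mathcal V_a|\le\ell_am^{-3}\ln|\Sigma|$.

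### C.2 Choosing the tables

Fix $a<b$, and put $K=\lfloor e^{c\ell_a}\rfloor$. Since $c\le1/3$, we have $K\le|\Gamma|^{\ell_a}$. Call a vector $\alpha$ *flat* if $\|\alpha\|_1\le1$ and $\|\alpha\|_\infty\le1/K$. Let $\mathcal K$ be the convex hull of the matrices $\alpha\alpha'^\top$, where $\alpha$ and $\alpha'$ are flat vectors indexed by the keys of levels $a$ and $b$.

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. On the convex cone $0\le Q\le RB$, define
$$\psi(B,Q,V)=Q\operatorname{clip}\big(V/(\Delta B)\big),$$
with value zero when $B=0$. For a matrix $\Xi$, put
$$\|\Xi\|_*=\sup\sum_{u,u'}\Xi_{uu'}\,\psi(B_{uu'},Q_{uu'},V_{uu'}).$$
The supremum is over $B,Q,V\in\mathcal K$ with $0\le Q\le RB$ entrywise. Replacing $V$ by $-V$ shows that $\|\Xi\|_*$ also bounds the absolute value of the sum. Taking $B=Q=|\alpha||\alpha'|^\top$ and $V=\alpha\alpha'^\top$ gives
$$|\alpha^\top\Xi\alpha'|\le\|\Xi\|_*\quad\text{for flat }\alpha,\alpha'.\tag{6}$$

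**Lemma 3.** If the entries of $\Xi$ are independent, have mean zero, and are bounded by $M$ in absolute value, then
$$\mathbb E\|\Xi\|_*\le30M\,\frac R\Delta\sqrt{\frac{\ln(2|X|)}K}.$$

*Proof.* We use Corollary 4 of Maurer (2016). For any bounded set of finite sequences $(z_i)$ in $\mathbb R^3$, and any $L$-Lipschitz functions $f_i$,
$$\mathbb E\sup_z\sum_i\varepsilon_if_i(z_i)\le\sqrt2\,L\,\mathbb E\sup_z\sum_{i,j}\varepsilon_{ij}z_{ij},$$
where the $\varepsilon$'s are independent uniform signs.

On its cone, $\psi$ is continuous and piecewise smooth, and each partial derivative is at most $R/\Delta$ in absolute value. It is therefore $\sqrt3R/\Delta$-Lipschitz, and extends to $\mathbb R^3$ with the same constant. Symmetrize, condition on $\Xi$, and apply Maurer's inequality to the functions $\Xi_{uu'}\psi$. This gives
$$\mathbb E\|\Xi\|_*\le2\sqrt6\,M\frac R\Delta\cdot3\,\mathbb E\max_{\alpha,\alpha'\text{ flat}}\alpha^\top\varepsilon\alpha',$$
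where $\varepsilon$ is a matrix of independent signs.

An extreme flat vector has exactly $K$ nonzero entries, each equal to $\pm1/K$. There are at most $(2|X|)^{2K}$ pairs of such vectors, and each product has Frobenius norm $1/K$. The expected maximum is therefore at most $2\sqrt{\ln(2|X|)/K}$. Finally, $12\sqrt6<30$. ∎

For $\tau\in\mathcal V_a$, define
$$\Xi^\tau_{ab}(u,u')=|\mathcal V_a|\,\mathbf 1\{F_{ab}(u,u')=\tau\}-1,\qquad\eta=\sum_{a<b}|\mathcal V_a|^{m^2}\sum_\tau\|\Xi^\tau_{ab}\|_*.$$
For uniformly random tables, Lemma 3 and (5) give
$$\mathbb E\,\eta\le43m^2\sqrt{\ln(2|X|)}\,e^{-c\ell_1/8},$$
which tends to zero as $T$ grows. Fix tables with $\eta\le0.01$. They depend on neither the mixture nor $k$.

### C.3 The vote does not detect the constraints

Fix a format-neutral mixture. For $|s|<T$ and $\sigma\in\Gamma$, let
$$\mu_\phi(\sigma\mid s)=\frac{P_\phi(\sigma\mid s)}{1-P_\phi(\mathtt{\backslash n}\mid s)}\in[c,1-c].$$
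The denominators do not depend on $\phi$, so they cancel from every posterior.

Define a reference distribution $\mathbb P_0$ as follows. Draw $\phi\sim\pi$. Independently for each level $a$, draw the first $T-\ell_0$ tokens of $x_a$ from $\mu_\phi$ and append a fixed code for $a$. Draw the labels uniformly and independently of everything else.

For an active pair, put $\xi_{ab}=\Xi_{ab}^{\tau_{ab}}(u_a,u_b)$. For an inactive pair, put $\xi_{ab}=0$. The weight
$$w=\prod_{a<b}(1+\xi_{ab})$$
is positive on consistent lists and zero on all others.

Fix $k+1$ distinct levels. Form a prompt $p$ from the first $k$ corresponding examples, and let $(x,y)$ be the last one. Call these examples *visible*. We claim that for both $\Theta=1$ and $\Theta=y\operatorname{clip}(v(p,x)/\Delta)$,
$$\big|\mathbb E_0[(w-1)\Theta]\big|\le\eta.\tag{7}$$

Order the pairs lexicographically. Then $w-1=\sum_{a<b}\xi_{ab}\Pi_{ab}$, where $\Pi_{ab}$ is the product of $1+\xi_{a'b'}$ over the earlier pairs. Fix $a<b$ and put $W=|\mathcal V_a|^{m^2}$. It suffices to prove
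$$\big|\mathbb E_0[\xi_{ab}\Pi_{ab}\Theta]\big|\le W\sum_\tau\|\Xi_{ab}^\tau\|_*.\tag{8}$$
We condition on the labels throughout, and may assume that the pair is active.

Suppose that $\phi$ and all tokens outside the keys $u_a,u_b$ are fixed. Three facts then hold.

- The two keys are independent. Their distributions are flat, since $(1-c)^{\ell_a}\le1/K$.
- The target $\tau_{ab}$ is fixed.
- Each factor of $\Pi_{ab}$ lies in $[0,|\mathcal V_a|]$ and involves at most one of the two keys. Hence $\Pi_{ab}/W=f(u_a)g(u_b)$ for functions with values in $[0,1]$.

**Case 1: $\Theta=1$, or one of the levels $a,b$ is not visible.** Then $\Theta$ involves at most one of the two keys. Under the conditioning above, the expectation in (8) has the form $W\alpha^\top\Xi_{ab}^\tau\alpha'$ with flat $\alpha,\alpha'$. So (6) proves (8).

**Case 2: $\Theta$ is the clipped vote, and both levels are visible.** Let $L_\phi$ be the product of the $\mu_\phi$-probabilities of the visible codes and the $P_\phi$-probabilities of the labels and delimiters in $p$. It lies in $[1/R,1]$ and has one factor in $[0,1]$ for each visible example. Let $v_\phi(x)=P_\phi(+1\mid x)-P_\phi(-1\mid x)$. By Bayes' rule,
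$$v(p,x)=\frac{\mathbb E_0[L_\phi v_\phi(x)\mid\text{visible examples}]}{\mathbb E_0[L_\phi\mid\text{visible examples}]}.$$

Let $\mathcal G$ consist of all labels and all visible tokens outside the two keys. Write $\mathbf 1_{uu'}=\mathbf 1\{u_a=u,\ u_b=u'\}$, and define
$$B_{uu'}=\mathbb E_0[L_\phi\mathbf 1_{uu'}\mid\mathcal G],\qquad V_{uu'}=\mathbb E_0[L_\phi v_\phi(x)\mathbf 1_{uu'}\mid\mathcal G],$$
$$Q^\tau_{uu'}=\mathbb E_0\big[(\Pi_{ab}/W)\,\mathbf 1\{\tau_{ab}=\tau\}\,\mathbf 1_{uu'}\mid\mathcal G\big].$$
If we also condition on $\phi$ and the invisible inputs, each of these matrices is a product of two flat vectors. Hence $B,V,Q^\tau\in\mathcal K$. Moreover,
$$0\le Q^\tau_{uu'}\le\mathbb E_0[\mathbf 1_{uu'}\mid\mathcal G]\le RB_{uu'},$$
and the vote at keys $(u,u')$ equals $V_{uu'}/B_{uu'}$. Therefore
$$\mathbb E_0[\xi_{ab}\Pi_{ab}\Theta\mid\mathcal G]=yW\sum_\tau\sum_{u,u'}\Xi^\tau_{ab}(u,u')\,\psi(B_{uu'},Q^\tau_{uu'},V_{uu'}).$$
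The definition of $\|\cdot\|_*$ gives (8). Summing over the pairs proves (7).

### C.4 Completing the proof

Taking $\Theta=1$ in (7) gives $\mathbb E_0w\ge0.99$. Draw a list from the distribution with density $w/\mathbb E_0w$ relative to $\mathbb P_0$. This list is consistent. Let the task be uniform on it.

The levels of the $k$ demonstrations and the query are uniform, and independent of each other and of the list. They are distinct except with probability at most $k(k+1)/(2m)\le1/16$.

Fix distinct levels. Under $\mathbb P_0$, the query label is uniform and independent of $(p,x)$, so $\Theta=y\operatorname{clip}(v/\Delta)$ has mean zero. By (7), its mean under the reweighted distribution is at most $1/99$. We always have $\Theta\ge-1$, and $\Theta=1$ whenever $yv>\Delta$. Hence $yv>\Delta$ has probability at most $50/99$.

The wrong label is therefore admissible with probability at least $1-50/99-1/16>0.4$. The tasks are noiseless, so this probability is the average of $\operatorname{Exc}_\Delta(\mathcal D,P,k)$ over the random task. Some task in the family attains at least this average. ∎
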